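\documentclass{article}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand\real{\mathbb{R}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\He}{He}
\newcommand\smallmat[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}
\newcommand\bigmat[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand\Acl{A_{\mathrm{c\ell}}}
\newcommand\Hpos{H_\mathrm{p}}
\newcommand\Hneg{H_\mathrm{n}}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof of nonquadratic global stability certificates
for saturated linear feedbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cristofaro and Zaccarian certify global asymptotic stability of a linear
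plant under decentralized saturated linear feedback by means of weak
Lyapunov functions that are quadratic in the state and in the deadzone of
the input. We give a short proof of their stability theorems. When the
unsaturated loop is Hurwitz (a necessary condition, which their proof also
uses), we multiply a quadratic Lyapunov function of that loop by an
exponential of the certificate. The product decays exponentially along every
solution. The proof needs no invariance principle, no nonsmooth calculus, no
detectability argument and no radial unboundedness of the certificate. It
also bounds the solutions explicitly, with an overshoot that depends on the
initial state. Finally we show that, for a Hurwitz loop, the constraints
making the certificate positive can be deleted from their matrix inequality
test.
\end{abstract}

\section{Introduction}

The study of what bounded inputs can achieve on a linear plant goes back to
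the 1980s \cite{SB80,Sontag84}. Consider
\begin{equation}\label{eq:plant}
\dot x=A_0x-B\sat(u),\qquad x\in\real^n,\quad u\in\real^m,
\end{equation}
where the $i$th entry of $\sat(u)$ is $\max\{-a_i,\min\{u_i,b_i\}\}$, with
possibly different levels $a_i,b_i>0$. For a stabilizable pair $(A_0,B)$,
some feedback renders the origin globally asymptotically stable (GAS) exactly
when no eigenvalue of $A_0$ has positive real part \cite{SSY94}. Global
exponential stability (GES), instead, is out of reach unless $A_0$ is
Hurwitz. In between lie plants for which the feedback may have to be
nonlinear, as shown by the triple integrator \cite{Fuller69,Teel92}.

It is therefore useful to have tests telling when a linear law $u=Kx$ is
enough. With the deadzone $\dz(u):=u-\sat(u)$ and $\Acl:=A_0-BK$, the loop to
be tested is
\begin{equation}\label{eq:CL}
\dot x=A_0x-B\sat(Kx)=\Acl x+B\dz(Kx).
\end{equation}
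Its right-hand side is globally Lipschitz, so solutions are unique, are
defined for all $t\ge0$, and depend continuously on the initial state.
Popov-type functions \cite{Khalil}, also with a semidefinite quadratic part
\cite{TB99} or with indefinite multipliers \cite{HL09}, are a classical tool
for such loops. Quadratic forms in the pair $(x,\dz(Kx))$ were used in
\cite{PG01,DHTZ09} and, with sign-indefinite matrices, in \cite{QTVZ22}.

Cristofaro and Zaccarian \cite{CZ26} recently showed how these forms can
certify GAS where GES is impossible. Their results are a stability criterion
\cite[Thm.~2]{CZ26} and the main multi-input test derived from it
\cite[Thm.~3]{CZ26}. Their proof first establishes that the certificate $V$
is positive definite and radially unbounded. It then bounds $\dot V$ almost
everywhere, passes to Clarke's derivative, applies a nonsmooth invariance
principle, and identifies the invariant set through detectability.

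In this paper we replace that chain by one differential inequality. Both
tests provide a continuously differentiable function with
\begin{equation}\label{eq:cert}
V(x)\ge0,\qquad \dot V(x)\le-c\,|\sat(Kx)|^2\qquad\text{for all }x\in\real^n,
\end{equation}
for some $c>0$. Thus $V$ drops at a definite rate whenever an input
saturates, and at all other times the loop is linear. If $\Acl$ is Hurwitz
and $x^\top Xx$ is a Lyapunov function for it, this suggests the product
\[
W(x)=e^{2\kappa V(x)}\,x^\top Xx ,
\]
in which the first factor compensates any growth of the second. We show that
$\dot W\le-2\lambda W$ for suitable $\kappa\ge 0$ and $\lambda>0$, and GAS
follows by integration. Smoothness of $V$ alone would already allow the
classical LaSalle theorem to be used in \cite{CZ26}, but radial unboundedness
and the invariant set would still have to be dealt with. The product removes
these steps too.

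We state the two theorems in the form ``the origin is GAS if and only if
$\Acl$ is Hurwitz''. The Hurwitz property is not listed among the sufficient
conditions in \cite{CZ26}, but it is used in the proof given there, and
Example~\ref{ex:Hurwitz} shows that it cannot be omitted.

The certificates and the matching condition below are those of \cite{CZ26},
and the idea behind $W$ has several precedents. Strict Lyapunov functions
obtained by \emph{adding} a weak one to a Lyapunov function of the linear
loop, after rescaling one of the two, appear in \cite{LCS96,MCP18} for
saturated dissipative systems and in \cite{ASW00,GL20} for integral
input-to-state stability; $\log W$ is a sum of this kind. Pairing a function
that decreases in a region with one that grows at most exponentially there is
the mechanism of \cite[Lemma~2.5]{KKK08}. Our estimate is also a Lyapunov
form of the classical Gronwall argument for integrable perturbations of a
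stable linear system \cite{Bellman53}. The closest recent result is Scholl's
attractivity theorem for Lur'e systems \cite[Thm.~5.4]{Scholl26}, which
avoids LaSalle's principle and deduces the sign of its Lyapunov-like function
from a stabilizing linear gain. Its proof goes through an observability
decomposition, boundedness of solutions, Barbalat's lemma and a
converging-input converging-state property, none of which is needed here.

Section~\ref{sec:forms} collects lower bounds for the extended forms.
Section~\ref{sec:product} constructs $W$ and proves the stability criterion.
Section~\ref{sec:MI} proves the multi-input test and then shortens its list
of constraints. Section~\ref{sec:conclusions} concludes.

{\bf Notation}. We write $|\cdot|$ for the Euclidean norm and its induced
norm, $|x|_X:=(x^\top Xx)^{1/2}$ for $X\succ0$, and $\He(N):=N+N^\top$. A dot
over a function of $x$ denotes its derivative along \eqref{eq:CL}.
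Throughout,
\[
u:=Kx,\qquad s:=\sat(u),\qquad d:=u-s,\qquad \xi:=\smallmat{x\\ d},\qquad
\delta:=\min_i\min\{a_i,b_i\}.
\]

\section{Lower bounds for sign-indefinite extended forms}
\label{sec:forms}

Three properties can be read from the graph of the saturation.
\begin{enumerate}
\item[(P1)] $|d_i|\le|u_i|$.
\item[(P2)] If $d_i\ne0$, then $s_i$ has the sign of $d_i$ and
$|s_i|\ge\delta$.
\item[(P3)] $d_i^2=\max\{u_i-b_i,0\}^2+\max\{-a_i-u_i,0\}^2$ is a
continuously differentiable function of $u_i$, with derivative $2d_i$.
\end{enumerate}
Consider a form $Y(x)=\xi^\top Q\xi$ with
$Q=\smallmat{Q_{11}&Q_{12}\\Q_{12}^\top&Q_{22}}$ symmetric. We call $(T,R)$ a
\emph{multiplier pair} for $Y$ if $T\succeq0$ is diagonal, $R\succeq0$ is
symmetric, and
\begin{equation}\label{eq:pair}
Q\succeq\bigmat{0&K^\top T\\TK&-2T}+\bigmat{K^\top\\-I}R\bigmat{K&-I}.
\end{equation}
The next lemma recovers the four items of \cite[Thm.~1]{CZ26}. Only items (i)
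and (ii) are used later.

\begin{lemma}\label{lem:forms}
Let $(T,R)$ be a multiplier pair for $Y$. Then:
\begin{enumerate}
\item[(i)] $Y(x)\ge0$ for all $x$;
\item[(ii)] $Y(x)\ge\lambda_{\min}(R)|s|^2$ for all $x$;
\item[(iii)] if $Q_{11}\succ0$ and $R\succ0$, then $Y$ is positive definite;
\item[(iv)] if $Q_{11}\succ0$ and $T\succ0$, then $Y$ is positive definite
and radially unbounded.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $Kx-d=s$, evaluating \eqref{eq:pair} at $\xi$ gives
\begin{equation}\label{eq:lower}
Y(x)\ge2s^\top Td+s^\top Rs .
\end{equation}
We have $s^\top Td\ge0$ by (P2), which proves (i) and (ii).

In cases (iii) and (iv), the right-hand side of \eqref{eq:lower} is positive
when $d\neq0$, while $Y(x)=x^\top Q_{11}x$ when $d=0$. So $Y$ is positive
definite. In case (iv), (P2) and \eqref{eq:lower} give
$Y(x)\ge2\delta\lambda_{\min}(T)|d|$, so $d$ is bounded on each sublevel set
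of $Y$. On that set,
$x^\top Q_{11}x=Y(x)-2x^\top Q_{12}d-d^\top Q_{22}d\le C(1+|x|)$ for a
constant $C$, so $x$ is bounded as well.
\end{proof}

Radial unboundedness can fail in case (iii), as shown by $Y(x)=\sat(x)^2$
with $n=m=K=R=1$ and $T=0$.

\section{A product Lyapunov function for GAS}
\label{sec:product}

When $\Acl$ is Hurwitz, the Lyapunov equation provides $X\succ0$ and
$\lambda>0$ such that
\begin{equation}\label{eq:X}
\He(X\Acl)\preceq-2\lambda X .
\end{equation}
The following theorem contains the whole dynamical argument.

\begin{theo}\label{th:product}
Let $\Acl$ be Hurwitz, with $X$ and $\lambda$ as in \eqref{eq:X}, and let $V$
be a continuously differentiable function satisfying \eqref{eq:cert} with
$c>0$. Set $\gamma:=|XB|\,|K|/\lambda_{\min}(X)$ and
$\kappa:=\gamma/(c\delta^2)$. Then every solution of \eqref{eq:CL} satisfies
\begin{equation}\label{eq:bound}
|x(t)|_X\le e^{\kappa V(x(0))-\lambda t}\,|x(0)|_X\qquad\text{for all }t\ge0 .
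\end{equation}
In particular, the origin is GAS.
\end{theo}

\begin{proof}
Let $q:=x^\top Xx$. By (P1), $x^\top XBd\le\gamma q$. By (P2), either $d=0$
or $|s|\ge\delta$. In both cases
\[
x^\top XBd\le\frac{|s|^2}{\delta^2}\,\gamma q=\kappa c|s|^2q\le-\kappa\dot Vq .
\]
Together with \eqref{eq:X}, this gives
$\dot q=2x^\top X\Acl x+2x^\top XBd\le-2\lambda q-2\kappa\dot Vq$. Hence
$W:=e^{2\kappa V}q$ satisfies
\begin{equation}\label{eq:Wdot}
\dot W=e^{2\kappa V}\bigl(\dot q+2\kappa\dot Vq\bigr)\le-2\lambda W .
\end{equation}
Since $V\ge0$, we get $q(x(t))\le W(x(t))\le e^{-2\lambda t}W(x(0))$, which
is \eqref{eq:bound}. This bound gives convergence of all solutions, and it
gives Lyapunov stability because $V$ is bounded near the origin.
\end{proof}

The stability criterion of \cite{CZ26} concerns the functions
\begin{equation}\label{eq:V}
V(x)=\tfrac12\bigl(x^\top P_{11}x+d^\top P_{22}d\bigr),
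\end{equation}
with $P_{11}$ symmetric and $P_{22}$ diagonal. By (P3), such a $V$ is
continuously differentiable, with $\nabla V=P_{11}x+K^\top P_{22}d$.
Therefore, at every $x$,
\[
\dot V(x)=\xi^\top N\xi,\qquad N:=\bigmat{P_{11}\\P_{22}K}\bigmat{\Acl&B},
\]
and $-\dot V$ is again an extended form, with matrix $-\frac12\He(N)$.

\begin{theo}\label{th:GAS}
Suppose that $V$ in \eqref{eq:V} has a multiplier pair and that $-\dot V$ has
a multiplier pair $(T,R)$ with $R\succ0$. Then the origin of \eqref{eq:CL} is
GAS if and only if $\Acl$ is Hurwitz. The ``only if'' part holds without any
assumption on $V$.
\end{theo}

\begin{proof}
Near the origin \eqref{eq:CL} coincides with $\dot x=\Acl x$, so GAS forces
$\Acl$ to be Hurwitz. Conversely, Lemma~\ref{lem:forms}(i) for $V$ and
Lemma~\ref{lem:forms}(ii) for $-\dot V$ give \eqref{eq:cert} with
$c=\lambda_{\min}(R)$, and Theorem~\ref{th:product} applies.
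\end{proof}

Theorem~\ref{th:GAS} contains \cite[Thm.~2]{CZ26}, where one also asks that
$P_{11}\succ0$ and that the pair for $V$ be $(T_0,0)$ with $T_0\succ0$.

\begin{example}
Bound \eqref{eq:bound} does not imply GES, because its overshoot
$e^{\kappa V(x(0))}$ depends on the initial state. For $\dot x=-\sat(x)$ with
unit levels, take $V=\frac12(x^2-d^2)$ and $c=X=\lambda=\kappa=1$. For
$x(0)=x_0\ge1$ the bound reads $|x(t)|\le x_0e^{x_0-1/2-t}$, while the
solution equals $e^{x_0-1-t}$ for $t\ge x_0-1$. So at this decay rate an
overshoot that is exponential in $V$ is unavoidable.
\end{example}

\section{General multi-input certificates}
\label{sec:MI}

The multi-input test of \cite{CZ26} uses the Popov-type function
\begin{equation}\label{eq:VMI}
V(x)=\tfrac12\bigl(x^\top P_0x+u^\top Hu-d^\top Hd\bigr),
\end{equation}
where $P_0$ is symmetric and $H$ is diagonal. Its conditions fall into two
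groups. The first group governs $\dot V$ and involves a diagonal matrix
$M\succeq0$:
\begin{subequations}\label{eq:decrease}
\begin{align}
&\He(P_0A_0)\preceq0,\label{eq:dissip}\\
&P_0B-A_0^\top K^\top H=K^\top M,\label{eq:match}\\
&2M+\He(HKB)\succ0.\label{eq:strict}
\end{align}
\end{subequations}
The second group governs the sign of $V$ and involves diagonal matrices
$\Hpos,\Hneg\succeq0$:
\begin{equation}\label{eq:sign}
H=\Hpos-\Hneg,\qquad P_0-K^\top\Hneg K\succeq0 .
\end{equation}

\begin{theo}\label{th:MI}
Suppose that a symmetric matrix $P_0$ and diagonal matrices $H$ and
$M,\Hpos,\Hneg\succeq0$ satisfy \eqref{eq:decrease} and \eqref{eq:sign}. Then
the origin of \eqref{eq:CL} is GAS if and only if $\Acl$ is Hurwitz.
\end{theo}

\begin{proof}
Necessity was shown in Theorem~\ref{th:GAS}. For sufficiency, we check
\eqref{eq:cert} for $V$ in \eqref{eq:VMI} and apply Theorem~\ref{th:product}.
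By \eqref{eq:sign} and (P1),
\[
2V=x^\top(P_0-K^\top\Hneg K)x+d^\top\Hneg d
+\bigl(u^\top\Hpos u-d^\top\Hpos d\bigr)\ge0 .
\]
By (P3), $V$ is continuously differentiable with $\nabla V=P_0x+K^\top Hs$.
Using \eqref{eq:match} and $Kx=s+d$,
\begin{align}
\dot V&=(P_0x+K^\top Hs)^\top(A_0x-Bs)\nonumber\\
&=x^\top P_0A_0x-x^\top(P_0B-A_0^\top K^\top H)s-s^\top HKBs\nonumber\\
&=x^\top P_0A_0x-d^\top Ms-\tfrac12s^\top\bigl(2M+\He(HKB)\bigr)s
\le-c|s|^2 ,\label{eq:VdotMI}
\end{align}
where $c:=\frac12\lambda_{\min}(2M+\He(HKB))$ is positive by
\eqref{eq:strict}, and the last step uses \eqref{eq:dissip} and (P2).
\end{proof}

Theorem~\ref{th:MI} contains \cite[Thm.~3 and Cor.~1]{CZ26}, whose further
requirements, such as $\Hpos\succ0$ and $P_0+K^\top HK\succ0$, played no role
above. We next show that the certificate alone does not force $\Acl$ to be
Hurwitz.

\begin{example}\label{ex:Hurwitz}
Let $A_0=0\in\real^{2\times2}$, $B=K^\top=\smallmat{1\\0}$,
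$P_0=\smallmat{0&0\\0&1}$, $H=\Hpos=1$ and $\Hneg=M=0$. Then
\eqref{eq:decrease} and \eqref{eq:sign} hold, with $\Hpos\succ0$ and
$P_0+K^\top HK=I$. The function $V=\frac12(|x|^2-d^2)$ has the multiplier
pair $(\frac12,0)$, and $-\dot V=s^2$ has the pair $(0,1)$. So the certificate
conditions of \cite[Thms.~2 and~3]{CZ26} are all met. Yet every point
$(0,x_2)$ is an equilibrium.
\end{example}

\begin{rem}
In \cite{CZ26} the Hurwitz property is used to obtain detectability of
$(K,A_0)$. Under the assumptions of Theorem~\ref{th:GAS} or~\ref{th:MI},
assuming only detectability would be no more general. Indeed, near the origin
$V=\frac12x^\top Px$ for a symmetric $P$, and \eqref{eq:cert} gives
$P\succeq0$ and $\He(P\Acl)\preceq-2cK^\top K$. If $\Acl z=\nu z$ with
$z\neq0$ and $\operatorname{Re}\nu\ge0$, then
$0\le(\operatorname{Re}\nu)z^*Pz\le-c|Kz|^2$. Hence $Kz=0$ and $A_0z=\nu z$,
so $(K,A_0)$ is not detectable.
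\end{rem}

The theorems of \cite{CZ26} are now proved. The function $W$ also yields the
following complement, whose proof is in the appendix: for a Hurwitz loop, the
sign of $V$ need not be checked.

\begin{prop}\label{prop:sign}
Let $\Acl$ be Hurwitz, and let $V$ be continuously differentiable with
$V(0)=0$ and $\dot V\le-c|s|^2$ on $\real^n$, for some $c>0$. Then $V\ge0$ on
$\real^n$.
\end{prop}

\begin{coro}
Let $\Acl$ be Hurwitz. If the linear matrix constraints \eqref{eq:decrease}
hold with $P_0$ symmetric, $H$ diagonal and $M\succeq0$ diagonal, then the
origin of \eqref{eq:CL} is GAS, and \eqref{eq:bound} holds with $V$ in
\eqref{eq:VMI}.
\end{coro}

\begin{proof}
Inequality \eqref{eq:VdotMI} was derived without \eqref{eq:sign}. Apply
Proposition~\ref{prop:sign} and then Theorem~\ref{th:product}.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

For a saturated loop with Hurwitz linear part, each certificate of
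\cite{CZ26} becomes a strict Lyapunov function once it is exponentiated and
multiplied by a quadratic form. This reduces their stability theorems to the
inequality \eqref{eq:Wdot} and a direct evaluation of $V$ and $\dot V$. It
also supplies an explicit bound on the solutions and leaves
\eqref{eq:decrease} as the only constraints to be solved. The argument says
nothing about loops for which no such certificate exists.

\appendix
\section*{Proof of Proposition~\ref{prop:sign}}

We use a standard connectedness argument. Let $E$ be the set of initial
states whose solution tends to the origin. Near the origin the loop is linear
and Hurwitz, so $E$ contains an open ball centered there. A state belongs to
$E$ exactly when its solution meets this ball, so $E$ is open by continuous
dependence.

Along a solution starting in $E$, the function $V$ is nonincreasing and tends
to $V(0)=0$. It is therefore nonnegative along the whole solution. The
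derivation of \eqref{eq:Wdot} did not use the sign of $V$, so
\eqref{eq:bound} holds for all $x(0)\in E$. For each fixed $t$, both sides of
\eqref{eq:bound} are continuous in $x(0)$, so \eqref{eq:bound} also holds for
all $x(0)$ in the closure of $E$. Since \eqref{eq:bound} implies $x(t)\to0$,
the set $E$ is closed.

Being nonempty, open and closed, $E$ equals $\real^n$. Hence $V\ge0$
everywhere. \qed

\end{document}
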